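\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\bR{\mathbb R}
\def\bZ{\mathbb Z}
\def\bS{\mathbb S}
\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\cH{\mathcal H}
\def\cN{\mathcal N}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cov}{cov}

\title{A Speed--Resolution Law for Grid Cell Codes\\ with Arbitrary Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long $n$ Poisson grid cells, grouped in $m$ modules with arbitrary real scales and convex firing fields, must be observed to tell apart any two positions at distance at least $\rho$. On a linear track, and in the plane for hexagonal modules of arbitrary orientations, we determine which times can be achieved simultaneously at all distances. The lower bound holds with a constant independent of $m$. When there are enough cells, it is attained up to a logarithmic factor and has three consequences. The minimax time is of order $\rho^{-1/m}/n$. Every code is matched by a single nested code with integer scale ratios, within a factor of order $m$ that cannot be improved. For fixed $m\ge2$, adapting to all $\rho\ge\rho_0$ costs a factor of order $\rho_0^{-\gamma_m}$, where $1/\gamma_m=m\big((1-1/m)^{-m}-1\big)$. In any dimension, for lattices of bounded eccentricity and again with enough cells, adaptation with $m\ge2$ modules is possible if and only if $m$ is at least of order $\log(1/\rho_0)$. The proof uses the canonical filtration of a lattice attached to the code. Its uniformity in $m$ rests on the solution of Bourgain's slicing problem.
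\end{abstract}

\section{Introduction}

A grid cell fires near the nodes of a hexagonal lattice laid over the environment \cite{Hafting}. These cells come in a small number of modules, each with its own scale \cite{Stensola}. One module only gives the position modulo its lattice, so several modules have to be combined. We refer to \cite{DW} for a recent review of the normative theories.

There are two classical accounts of this combination. In the \emph{nested} account, each module refines the estimate given by the coarser ones, like a digit in a numeral system \cite{Mathis,Stemmler,Wei}. In the \emph{modular} account, the scales are incommensurate and the position is read from all the phases together, as in the Chinese remainder theorem \cite{FBB,SF}. Both lead to a capacity that is exponential in the number of modules. V\'ag\'o and Ujfalussy \cite{VU} used Diophantine approximation to argue that typical scales are nearly optimal at a given noise level.

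The noise level, however, depends on how long the cells are observed, and periodic tuning can be slow to decode \cite{Lenninger}. Ost and Reynaud-Bouret \cite{OR} turned this into a testing problem. They measure a code $f$ by the time $T(f,\rho)$ needed to discriminate the worst pair of positions at distance at least $\rho$. For $n$ place cells on a circle, they proved that the minimax time is of order $1/(n\rho)$ and that one code reaches it for all $\rho\geq 1/(2n)$. For grid cells, they treated nested codes with prescribed scales and module sizes. They left open the minimax time and the existence of adaptive codes when the scales are free. They also pointed out that their method does not reach non-integer ratios, arenas with a boundary, or hexagonal modules.

We take up these questions for a given number of modules, through three problems. As in \cite{OR}, one may think of a rat that has to behave differently at two positions.

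\begin{definition}
The \emph{profile} of a code $f$ is the function $\rho\mapsto T(f,\rho)$.
\end{definition}

\textbf{Problem A} is to find the best profiles that $m$ modules can produce. The rat meets easy and hard tasks with the same cells, so the whole profile matters.

\begin{definition}
A family of codes $\cF'\subset\cF$ is \emph{complete up to a factor $B$} if, for every $f\in\cF$, there is one $g\in\cF'$ such that $T(g,\rho)\le B\,T(f,\rho)$ for all $\rho$ in a given range.
\end{definition}

\textbf{Problem B} asks whether nested codes are complete. This is a precise way to compare the two accounts above. A careful arithmetic choice of scales and orientations might give the rat a combination of reaction times that no hierarchy can approach.

\begin{definition}
Let $T(\cF,\rho)=\inf_{f\in\cF}T(f,\rho)$ be the minimax time. The \emph{price of adaptation} down to the distance $\rho_0$ is
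\[
\Pi(\cF,\rho_0)=\inf_{f\in\cF}\ \sup_{\rho_0\le\rho\le1/2}\ \frac{T(f,\rho)}{T(\cF,\rho)}.
\]
\end{definition}

\textbf{Problem C} is to compute this price. Adaptation in the sense of \cite{OR} means that it stays bounded. If it does not, a rat that keeps the same code is much slower on some task than a rat whose code was made for that task.

We first describe the answers for a track and for hexagonal modules in the plane. All the upper bounds need $n$ to be large enough, in a sense made explicit in the statements. Put $t=nT$. In time $T$, place cells resolve distances of order $1/t$. Our main result, Theorem~\ref{thm:law}, attaches to every code with $m$ modules some numbers $\tau_1,\dots,\tau_{m-1}$ such that, up to a constant factor in $t$, the resolution $1/\rho$ reached by the code is at most
\begin{equation}\label{eq:intro}
t\prod_{j:\ \tau_j\le t}\tau_j\qquad\text{for all }t\ge1.
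\end{equation}
So the best one can do is to spend each additional module once. If it is spent at time $\tau_j$, it multiplies the resolution by $\tau_j$, and it brings nothing before that time. Conversely, every choice of the $\tau_j$ is achieved up to a factor of order $\min\{m,\log^2(2t)\}$ in time. This solves Problem A up to that factor. It follows that nested codes are complete up to a factor of order $m$, which is optimal (Problem B). It also follows that, for fixed $m\ge2$, the price of adaptation is an explicit power of $1/\rho_0$ (Problem C). A form of \eqref{eq:intro} holds in every dimension for lattices of bounded eccentricity. It gives the minimax time and the number of modules needed for adaptation.

At a single time, \eqref{eq:intro} reduces to the bound $t^m$, which is the familiar volume count \cite{SF,VU}. What is new is the constraint that links different times. Related phenomena are known in engineering. An analog modulation designed for one noise level scales poorly at lower noise \cite{Ziv}. This is the case for shift-map codes \cite{VC}, which are nested codes, and it motivated the nonlinear codes of \cite{TK}. The exact trade-off between range and robustness for two integer moduli is in \cite{XXH}. We do not know of an earlier result that constrains the whole profile for any number of arbitrary scales.

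The difficulty is that a code with arbitrary scales has no visible hierarchy. Its coarse information may lie entirely in beats between fine modules. We recover a hierarchy from the canonical filtration \cite{Stuhler,Grayson} of a lattice built from the code. The use of quotient lattices in covering problems goes back to Kannan and Lov\'asz \cite{KaLo}. The constant is independent of $m$ thanks to a theorem of Regev and Stephens-Davidowitz \cite{RS}, combined with the slicing theorem of Klartag and Lehec \cite{KL}.

Section~\ref{sec:model} presents the model. Section~\ref{sec:law} proves \eqref{eq:intro} and its converse. Section~\ref{sec:cons} deals with minimax times, completeness and adaptation. An illustration and a discussion follow in Sections~\ref{sec:num} and~\ref{sec:disc}. Auxiliary results are gathered in Section~\ref{sec:aux}.

\section{Discrimination time}\label{sec:model}

\subsection{Model and notation}

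Fix a dimension $D\ge1$ and a number $A\ge1$. The letters $c,C,C_0,\dots$ denote positive constants that depend only on $D$ and $A$. In particular, they never depend on $m$, $n$, $\rho$ or the code. The values of $c$ and $C$ may change from line to line.

The arena $\bS$ is the closed ball of radius $1/4$ centered at $0$ in $\bR^D$. Its diameter is $1/2$, like that of the circle in \cite{OR}. A \emph{shape} is a lattice $\Gamma\subset\bR^D$ of rank $D$ whose shortest nonzero vector has length $1$ and which has a basis of vectors of length at most $A$. This is what we mean by bounded eccentricity. We write $\|x\|_\Gamma=\dist(x,\Gamma)$. Note that $\|x\|_\Gamma\le AD$ for all $x$, and that $\|x\|_\Gamma=|x|$ if $|x|\le1/2$.

At position $s\in\bS$, the $n$ cells emit independent homogeneous Poisson processes with rates $f_1(s),\dots,f_n(s)$. These rates take the values $1$ and $\mu>1$.

\paragraph{Grid codes $\cG_m$.} The cells are divided into at most $m$ modules. Module $i$ has $n_i$ cells, a scale $\lambda_i>0$ and a shape $\Gamma_i$. Each cell $j$ of this module has a convex field $F_j\subset\bR^D$, possibly empty, of diameter at most $AD$, and
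\[
f_j(s)=\mu\quad\Longleftrightarrow\quad s/\lambda_i\in F_j+\Gamma_i .
\]
The sizes, scales, shapes and fields are all free. Any population of place cells with convex fields in $\bS$ forms one module of scale $1$. So $\cG_m$ contains the systems made of place cells and $m-1$ grid modules.

\paragraph{Regular codes $\cH_m$.} If $D=1$, we put $\cH_m=\cG_m$. If $D=2$, we let $\cH_m$ be the set of codes in $\cG_m$ whose shapes are all regular hexagonal lattices, with arbitrary orientations. Whenever $\cH_m$ appears, it is understood that $D\le2$.

\paragraph{Nested codes $\cN_m$.} We fix one shape $\Gamma$, hexagonal if $D=2$. A code of $\cG_m$ is nested if all its shapes equal $\Gamma$, if $\lambda_1=1$, and if every ratio $\lambda_i/\lambda_{i+1}$ is an integer at least $2$. For $D=1$, the grid codes of \cite{OR} with $m$ modules, restricted to half of the circle, are of this kind. Our lower bounds therefore apply to them.

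\subsection{From cells to phases}

Let $I_s=\{j:f_j(s)=\mu\}$ and $\Delta^f_{s,s'}=\max\{|I_s\setminus I_{s'}|,|I_{s'}\setminus I_s|\}$. Fix an error level $\alpha<1/4$. By \cite[Section~2]{OR}, the shortest observation time for which one can test $s$ against $s'$ with both errors at most $\alpha$ is of order $1/\Delta^f_{s,s'}$, with constants that depend only on $\alpha$ and $\mu$. The proof uses only the two sets of active cells, so it holds in any arena. Following that paper, we define
\[
T(f,\rho)=\max_{s,s'\in\bS:\ |s-s'|\ge\rho}\ \frac1{\Delta^f_{s,s'}}\in[1/n,\infty],\qquad 0<\rho\le1/2.
\]
We say that a cell \emph{separates} $s$ and $s'$ if it is active at exactly one of them. The number of such cells lies between $\Delta^f_{s,s'}$ and $2\Delta^f_{s,s'}$. The next two lemmas compare this number with distances between phases.

\begin{lemma}\label{lem:avg}
Let $f\in\cG_m$, and put $w_i=n_i/n$ and $\omega_i=\max\{1,1/\lambda_i\}$. If $\rho\le|x|\le1/8$, then
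\[
\sum_i w_i\|\omega_ix\|_{\Gamma_i}\ \ge\ \frac1{C_0\,nT(f,\rho)}.
\]
\end{lemma}

\begin{proof}
Let $s$ be uniform in the ball of radius $1/8$ centered at $0$. It is enough to show that a cell of module $i$, with field $F$, separates $s$ and $s+x$ with probability at most $C_0\|\omega_ix\|_{\Gamma_i}$. We use that, for a convex set $F'$, every line parallel to $y$ meets $F'\triangle(F'-y)$ in a set of length at most $2|y|$.

Suppose that $\lambda_i\le1$. Choose $y\in\omega_ix+\Gamma_i$ with $|y|=\|\omega_ix\|_{\Gamma_i}$. The cell can separate the two points only if $\omega_is\in(F\triangle(F-y))+a$ for some $a\in\Gamma_i$. Each of these sets has diameter at most $2AD$ and volume at most $C|y|$. The point $\omega_is$ is uniform in a ball of radius $\omega_i/8\ge1/8$, which meets at most $C\omega_i^D$ of them. So the probability is at most $C|y|$.

Suppose that $\lambda_i>1$. Then at most $C$ of the convex sets $\lambda_i(F+a)$, $a\in\Gamma_i$, meet $\bS$. Each contributes at most $C|x|$ to the probability, and $|x|=\|\omega_ix\|_{\Gamma_i}$.
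\end{proof}

\begin{lemma}\label{lem:module}
For every scale $\lambda$ and every integer $\nu\geq1$, there is a module of shape $\Gamma$ with $\nu$ cells in which any two positions $s,s'$ are separated by at least $\lfloor c_0\nu\|(s-s')/\lambda\|_\Gamma\rfloor$ cells.
\end{lemma}

\begin{proof}
We use the half-circle code of \cite{OR} in each coordinate. Let $z^{(1)},\dots,z^{(D)}$ be the coordinates of $z$ in a basis of $\Gamma$ made of vectors of length at most $A$. Then $\|z\|_\Gamma\le AD\max_l\|z^{(l)}\|_\bZ$. Put $h=\lfloor\nu/(D2^{D-1})\rfloor$ and $c_0=1/(AD^22^{D-1})$. If $h=0$, the claimed bound is zero. Otherwise, for each $l\le D$ and $0\le k<h$, take the $2^{D-1}$ fields
\[
\Big\{z:\ z^{(l)}\in\big[\tfrac k{2h},\tfrac k{2h}+\tfrac12\big),\quad z^{(l')}\in J_{l'}\ \text{ for }l'\ne l\Big\},\qquad J_{l'}\in\big\{[0,\tfrac12),[\tfrac12,1)\big\}.
\]
The remaining cells get empty fields.

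Two points of $\bR/\bZ$ at distance $d$ are separated by at least $\lfloor2hd\rfloor$ of the $h$ half-circles above, because their endpoints are all the multiples of $1/(2h)$. If the $k$-th half-circle contains the $l$-th coordinate of $s/\lambda$ but not that of $s'/\lambda$, one cell with indices $(l,k)$ is active at $s$ and none is active at $s'$. We conclude by taking the best $l$, since $2h\ge\nu/(D2^{D-1})$.
\end{proof}

All the codes constructed below are made of these modules. Cells that are left over get empty fields.

\section{The speed--resolution law}\label{sec:law}

A \emph{schedule} is a list $\tau=(\tau_1,\dots,\tau_{m-1})$ of real numbers with $2\le\tau_1\le\dots\le\tau_{m-1}$. We define its resolution at time $t\ge1$, and its time at distance $\rho$, by
\[
R_\tau(t)=t\prod_{j:\ \tau_j\le t}\tau_j,\qquad\qquad \Theta_\tau(\rho)=\min\{t\ge1:\ R_\tau(t)\ge1/\rho\}.
\]
The function $R_\tau$ is increasing and right-continuous, and $t\le R_\tau(t)\le t^m$. We put $R_\tau(\infty)=\infty$.

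\subsection{Lower bound on the discrimination time}

\begin{theorem}\label{thm:law}
For every $f\in\cH_m$ there is a schedule $\tau$ such that
\begin{equation}\label{eq:law}
T(f,\rho)\ \ge\ c\,\frac{\Theta_\tau(\rho)}n\qquad\text{for all }\rho\in(0,1/2].
\end{equation}
In any dimension, for every $f\in\cG_m$ there are $D$ schedules $\tau^1,\dots,\tau^D$ such that
\begin{equation}\label{eq:lawD}
\rho^{-D}\ \le\ \prod_{l=1}^DR_{\tau^l}\big(C\,nT(f,\rho)\big)\qquad\text{for all }\rho\in(0,1/2].
\end{equation}
\end{theorem}

\begin{proof}
We prove \eqref{eq:lawD}, and then show that the $D$ schedules coincide when $f\in\cH_m$. This gives \eqref{eq:law}. Adding terms to a schedule increases $R_\tau$, so we may assume that there are exactly $m$ nonempty modules. Since $nT\ge1$, the inequality is obvious for $\rho>1/32$ as soon as $C\ge32$.

\medskip
\noindent\emph{Step 1: the lattice of the code.}
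With the notation of Lemma~\ref{lem:avg}, put
\[
E=(\bR^D)^m,\qquad |v|_w^2=\sum_iw_i|v_i|^2,\qquad L=\Gamma_1\times\dots\times\Gamma_m,\qquad \Omega x=(\omega_1x,\dots,\omega_mx).
\]
Let $\psi(x)$ be the distance from $\Omega x$ to $L$ for the norm $|\cdot|_w$. For $\rho\le1/32$, let
\[
\varepsilon(\rho)=\min\{\psi(x):\ \rho\le|x|\le1/8\}.
\]
This is a nondecreasing function of $\rho$, bounded by $AD$. Lemma~\ref{lem:avg} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:epsT}
1/\varepsilon(\rho)\le C_0\,nT(f,\rho).
\end{equation}
There is nothing to prove at a distance where $\varepsilon(\rho)=0$. We may therefore assume that $\kappa:=8\,\varepsilon(1/32)$ is positive. We define a second Euclidean norm on $E$ by
\begin{equation}\label{eq:star}
|v|_*^2=\min_{x\in\bR^D}\big\{|v-\Omega x|_w^2+\kappa^2|x|^2\big\}.
\end{equation}
It does not depend on $\rho$. The minimizer $y(v)$ is a linear function of $v$, and
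\begin{equation}\label{eq:y}
|v-\Omega y(v)|_w\le|v|_*,\qquad\qquad |y(v)|\le|v|_*/\kappa .
\end{equation}
Thus a short vector $a$ of $(L,|\cdot|_*)$ gives a displacement $y(a)$ that the code hardly sees.

In Steps 2 and 3, we fix $\rho\le1/32$ with $\varepsilon=\varepsilon(\rho)>0$. We also fix a sublattice $M=L\cap V$, where $V$ is the linear span of $M$, and we assume that
\begin{equation}\label{eq:cover}
\text{every }v\in V\text{ can be written }v=a+v'\text{ with }a\in M\text{ and }|v'|_*\le\varepsilon/4.
\end{equation}

\medskip
\noindent\emph{Step 2: the resolution is carried by the quotient $E/V$.}
We claim that
\begin{equation}\label{eq:sing}
\min_{v\in V}|\Omega x-v|_w\ \ge\ \frac{\varepsilon}{4\rho}\,|x|\qquad\text{for all }x\in\bR^D.
\end{equation}
Let $Y$ be the maximum of $|y(v)|$ over the $v\in V$ with $|v|_*\le\varepsilon/4$, and let $v$ attain it. Write $2v=a+v'$ as in \eqref{eq:cover}. Then $|a|_*\le3\varepsilon/4$. By \eqref{eq:y}, we have $\psi(y(a))<\varepsilon$ and $|y(a)|\le\varepsilon/\kappa\le1/8$. The definition of $\varepsilon$ forces $|y(a)|<\rho$. Hence $2Y\le|y(a)|+|y(v')|<\rho+Y$, that is, $Y<\rho$.

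Now let $|x|=2\rho$ and let $v\in V$ be arbitrary. Write $v=a+v'$ as in \eqref{eq:cover}, and put $x'=x-y(v')$. Since $Y<\rho$, we have $\rho\le|x'|\le3\rho\le1/8$. Therefore
\[
\varepsilon\le\psi(x')\le|\Omega x'-a|_w\le|\Omega x-v|_w+|v'-\Omega y(v')|_w\le|\Omega x-v|_w+\varepsilon/4 .
\]
This proves \eqref{eq:sing} for $|x|=2\rho$, and the general case follows by homogeneity.

\medskip
\noindent\emph{Step 3: a comparison of volumes.}
Let $r=\dim E/V$. Denote by $\det_w(L/M)$ and $\det_*(L/M)$ the covolumes of $L/M$ for the two quotient norms. Equip $E/V$ with the quotient of $|\cdot|_w$, and let $\bar\Omega:\bR^D\to E/V$ be the map induced by $\Omega$. By \eqref{eq:sing}, it is injective and its singular values $\sigma_1,\dots,\sigma_D$ are at least $\varepsilon/(4\rho)$. In particular, $r\ge D$.

The quotient of $|\cdot|_*$ is given by \eqref{eq:star} with $\bar\Omega$ in place of $\Omega$. In one variable, $\min_x\{(v-\sigma x)^2+\kappa^2x^2\}=v^2\kappa^2/(\kappa^2+\sigma^2)$. The singular value decomposition then gives
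\[
{\det}_*(L/M)={\det}_w(L/M)\prod_{l=1}^D\frac{\kappa}{\sqrt{\kappa^2+\sigma_l^2}}\le\Big(\frac{4\rho\kappa}{\varepsilon}\Big)^D{\det}_w(L/M).
\]
The lattice $L$ has a basis whose squared $|\cdot|_w$-lengths add up to at most $A^2D\sum_iw_i=A^2D$. Choose $r$ of its vectors with independent images in $E/V$. These images span a sublattice of finite index in $L/M$. By Hadamard's inequality and the inequality of arithmetic and geometric means, $\det_w(L/M)\le(A^2D/r)^{r/2}$. We have shown that \eqref{eq:cover} implies
\begin{equation}\label{eq:vol}
r\ge D\qquad\text{and}\qquad\Big(\frac{\varepsilon}{4\rho}\Big)^D\le\kappa^D\,\frac{(A^2D/r)^{r/2}}{\det_*(L/M)} .
\end{equation}

\medskip
\noindent\emph{Step 4: one chain of sublattices for all distances.}
Apply Lemma~\ref{lem:filt} to $(L,|\cdot|_*)$. It provides numbers $\beta_1\ge\dots\ge\beta_{Dm}$, sublattices $M_r$ and an absolute constant $K$. Put
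\[
g_j=\Big(\sum_{i:\ \beta_i\le\beta_j}\beta_i^2\Big)^{1/2},\qquad\qquad t_j=2A\sqrt D\,\max\{1,1/g_j\}.
\]
The sequence $(t_j)$ is nondecreasing, is at least $2$, and does not depend on $\rho$.

Given $\rho\le1/32$ with $\varepsilon=\varepsilon(\rho)>0$, let
\[
\eta=\frac{\varepsilon}{4K},\qquad r=\#\{j:g_j>\eta\},\qquad r'=\#\{j:g_j>\eta/2\}\ge r.
\]
Equal values of $\beta_j$ give equal values of $g_j$. So $r$ and $r'$ are break points in the sense of Lemma~\ref{lem:filt}, and
\[
\sum_{j>r}\beta_j^2\le\eta^2,\qquad\qquad\sum_{j>r'}\beta_j^2\le\eta^2/4 .
\]
The first inequality shows that $M_r$ satisfies \eqref{eq:cover}. Hence \eqref{eq:vol} holds with $\det_*(L/M_r)=\beta_1\cdots\beta_r$. The second inequality gives, for $j\le r$,
\[
g_j^2\le r'\beta_j^2+\eta^2/4\le r'\beta_j^2+g_j^2/4,\qquad\text{so that}\qquad\frac1{\beta_j}\le\frac{\sqrt{4r'/3}}{g_j}.
\]
Since $(u/r)^r\le e^{u}$ for $u>0$, we have $(4r'/(3r))^{r/2}\le e^{2r'/3}\le2^{r'}$. Inserting these bounds in \eqref{eq:vol}, we obtain
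\begin{equation}\label{eq:prod}
\Big(\frac{\varepsilon}{4\rho}\Big)^D\le\kappa^D\,(A\sqrt D)^r\,2^{r'}\prod_{j\le r}\frac1{g_j}\le\kappa^D\prod_{j\le r'}t_j .
\end{equation}
Moreover $r'\ge D$. Because $\varepsilon\le AD$, there is a constant $C_1$ such that $t_j\le C_1/\varepsilon$ for all $j\le r'$.

We use these last two facts first at $\rho=1/32$. They give $\kappa t_j\le8C_1$ for $j\le D$. So, for every $\rho$, the first $D$ factors in \eqref{eq:prod} are absorbed by $\kappa^D$. With $t=32C_1/\varepsilon$, we get
\[
\rho^{-D}\le t^D\prod_{j>D:\ t_j\le t}t_j .
\]
By \eqref{eq:epsT}, this is \eqref{eq:lawD} for the schedules $\tau^l=(t_{D+l},t_{2D+l},\dots,t_{(m-1)D+l})$.

\medskip
\noindent\emph{Step 5: hexagonal modules.}
If $D=1$, the proof is complete. Let $D=2$ and $f\in\cH_m$. The rotation by $\pi/3$ preserves every $\Gamma_i$, whatever its orientation. Acting on all the factors of $E$, it preserves $L$ and $|\cdot|_w$, and it commutes with $\Omega$. It is therefore an isometry of $(L,|\cdot|_*)$, and so it preserves every $M_r$. Since it has no real eigenvalue, its invariant subspaces have even dimension. Hence all the break points are even. This means that $\beta_{2j-1}=\beta_{2j}$, and thus $t_{2j-1}=t_{2j}$, for every $j$. We conclude that $\tau^1=\tau^2$.
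\end{proof}

\subsection{Upper bounds and particular codes}

We now fix a schedule $\tau$ and build two codes that follow it. Both use only the shape $\Gamma$, so they belong to $\cH_m$ when $D\le2$.

\begin{example}[Nested code]\label{ex:nested}
Put $\omega_0=1$ and $\omega_j=\lceil\tau_1\rceil\cdots\lceil\tau_j\rceil$ for $1\le j\le m-1$. The code $g_\tau\in\cN_m$ has modules of scales $1/\omega_0,\dots,1/\omega_{m-1}$, each with $\lfloor n/m\rfloor$ cells.
\end{example}

\begin{proposition}\label{prop:nested}
For every $\rho$ such that $n\ge Cm\,\Theta_\tau(\rho)$, we have $T(g_\tau,\rho)\le Cm\,\Theta_\tau(\rho)/n$.
\end{proposition}

\begin{proof}
Let $t=\Theta_\tau(\rho)$ and $k=\#\{j:\tau_j\le t\}$, so that $\omega_k\rho\ge1/t$. Let $x=s-s'$ with $\rho\le|x|\le1/2$. Let $j\le k$ be the largest index such that $\omega_j|x|\le1/2$. Then $\|\omega_jx\|_\Gamma=\omega_j|x|$. If $j=k$, this is at least $1/t$. If $j<k$, it exceeds $1/(2\lceil\tau_{j+1}\rceil)\ge1/(3t)$. By Lemma~\ref{lem:module}, at least $\lfloor c_0\lfloor n/m\rfloor/(3t)\rfloor$ cells separate $s$ and $s'$.
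\end{proof}

The factor $m$ appears because a single module does the work for each pair. It can be avoided by letting the modules with comparable $\tau_j$ work together, with incommensurate scales.

\begin{example}[Nested blocks of random scales]\label{ex:blocks}
Round each $\tau_j$ up to a power of $2$, and call $\tau'$ the resulting schedule. For $l\ge1$, let $k_l$ be the number of its terms equal to $2^l$. Put $P_0=1$ and $P_l=2^{lk_l}P_{l-1}$. Block $0$ consists of $k_0=1$ module of scale $1$. For $l\ge1$ with $k_l\ge1$, block $l$ consists of $k_l$ modules, whose inverse scales are given by Lemma~\ref{lem:random} with $(k,b,P)=(k_l,2^l,P_l)$. Each module of block $l$ receives $\lfloor n/(2(l+1)^2k_l)\rfloor$ cells. This uses at most $m$ modules and at most $n$ cells. We call this code $h_\tau$.
\end{example}

\begin{proposition}\label{prop:blocks}
Let $\widetilde\Theta=\Theta_\tau(\rho)\log^2(2\Theta_\tau(\rho))$. For every $\rho$ such that $n\ge Cm\widetilde\Theta$, we have $T(h_\tau,\rho)\le C\widetilde\Theta/n$.
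\end{proposition}

\begin{proof}
Let $t=2\Theta_\tau(\rho)$ and $l_0=\lfloor\log_2t\rfloor$. Then $tP_{l_0}=R_{\tau'}(t)\ge R_\tau(t/2)\ge1/\rho$. Let $x=s-s'$ with $\rho\le|x|\le1/2$, and let $l\le l_0$ be the smallest index such that $tP_l|x|\ge1$.

We check that the average of $\|x/\lambda\|_\Gamma$ over the scales $\lambda$ of block $l$ is at least $c/t$. If $l=0$, it equals $|x|\ge1/t$. If $l\ge1$, then $P_l>P_{l-1}$, so $k_l\ge1$, and
\[
|x|<\frac1{tP_{l-1}}\le\frac1{2^lP_{l-1}}=\frac{2^{l(k_l-1)}}{P_l}.
\]
Lemma~\ref{lem:random} then bounds the average from below by $c\min\{2^{-l},P_l|x|\}\ge c/t$.

By Lemma~\ref{lem:module}, the number of cells that separate $s$ and $s'$ is at least
\[
k_l\Big(\frac ct\Big\lfloor\frac n{2(l+1)^2k_l}\Big\rfloor-1\Big).
\]
Since $k_l\le m$ and $l+1\le\log_2(2t)$, the assumption on $n$ makes this at least $cn/\widetilde\Theta$.
\end{proof}

\section{Minimax times, completeness and adaptation}\label{sec:cons}

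\subsection{The minimax discrimination time}

\begin{proposition}\label{prop:minimax}
Assume that $n\ge Cm\rho^{-1/m}$. For $\cF=\cG_m$ in any dimension, and for $\cF=\cH_m$,
\begin{equation}\label{eq:minimax}
c\,\frac{\rho^{-1/m}}n\le T(\cF,\rho)\le C\,\frac{\rho^{-1/m}}n .
\end{equation}
If in addition $\rho\le2^{-m-4}$, then
\begin{equation}\label{eq:minimaxN}
c\,\frac{m\,\rho^{-1/m}}n\le T(\cN_m,\rho)\le C\,\frac{m\,\rho^{-1/m}}n .
\end{equation}
\end{proposition}

\begin{proof}
The lower bound in \eqref{eq:minimax} follows from \eqref{eq:lawD} and $R_\tau(t)\le t^m$. For the upper bounds, put $b=\max\{2,\rho^{-1/m}\}$. Take $m$ modules of $\lfloor n/m\rfloor$ cells, with inverse scales given by Lemma~\ref{lem:random} for $k=m$ and $P=b^{m-1}$. By Lemma~\ref{lem:module}, any two positions at distance at least $\rho\ge b^{-m}$ are separated by at least $m(c\lfloor n/m\rfloor/b-1)$ cells. This gives \eqref{eq:minimax}. The upper bound in \eqref{eq:minimaxN} is Proposition~\ref{prop:nested} with $\tau=(b,\dots,b)$.

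For the lower bound in \eqref{eq:minimaxN} we use, as in \cite{OR}, displacements that the finer modules do not see. Let $f\in\cN_m$ with $\delta:=1/(C_0nT(f,\rho))>0$. Apply Lemma~\ref{lem:avg} along a unit vector of $\Gamma$. This gives
\begin{equation}\label{eq:oned}
\sum_iw_i\|\omega_i\xi\|_\bZ\ge\delta\qquad\text{for }\rho\le\xi\le1/8 .
\end{equation}
Put $U_k=8+\delta^{-1}\sum_{i\le k}w_i\omega_i$ and $J=\#\{i:\omega_i\le1/\rho\}$.

Let $0\le k<J$. Either $\omega_{k+1}<8$, or \eqref{eq:oned} applies to $\xi=1/\omega_{k+1}$, for which the terms $i>k$ vanish. In both cases $\omega_{k+1}\le U_k$, so $U_{k+1}\le(1+w_{k+1}/\delta)U_k$. There is also some $\xi\in[\rho,2\rho]$ for which the terms $i>J$ vanish, and it gives $U_J\ge1/(2\rho)$. Therefore
\[
\frac1{2\rho}\le8\prod_{i\le J}\Big(1+\frac{w_i}\delta\Big)\le8\Big(1+\frac1{m\delta}\Big)^m .
\]
Since $(16\rho)^{-1/m}\ge2$, we get $1/\delta\ge m\big((16\rho)^{-1/m}-1\big)\ge m\rho^{-1/m}/32$.
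\end{proof}

\subsection{Nested codes form a complete class}

\begin{theorem}\label{thm:complete}
For every $f\in\cH_m$ there is a nested code $g\in\cN_m$, with the same number of cells, such that
\[
T(g,\rho)\le Cm\,T(f,\rho)\qquad\text{for all $\rho$ such that }T(f,\rho)\le c/m .
\]
The factor $Cm$ cannot be replaced by $o(m)$.
\end{theorem}

The condition on $\rho$ excludes only the distances at which $f$ separates some pair with a bounded number of cells per module, on average.

\begin{proof}
Let $\tau$ be given by Theorem~\ref{thm:law} and take $g=g_\tau$. We have $\Theta_\tau(\rho)\le CnT(f,\rho)$. So Proposition~\ref{prop:nested} applies at every $\rho$ such that $T(f,\rho)\le c/m$, if $c$ is small enough, and it gives the stated bound. For the last assertion, take $\rho\le2^{-m-4}$ and $n$ large, and compare \eqref{eq:minimax} with \eqref{eq:minimaxN}.
\end{proof}

\subsection{What is the price of adaptation?}

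The balanced codes of \cite{OR} have a discrimination time that does not decrease when the positions move apart. We first show that, for fixed $m$, a plateau of this kind is forced on every code that is minimax at a small distance.

\begin{corollary}\label{cor:plateau}
Let $m\ge2$ and $B\ge1$. If $f\in\cG_m$ satisfies $T(f,\rho_0)\le B\rho_0^{-1/m}/n$, then
\[
T(f,\rho)\ge\frac cn\,\min\Big\{\frac1\rho,\ (CB)^{-Dm}\rho_0^{-1/m}\Big\}\qquad\text{for all }\rho\in(0,1/2] .
\]
\end{corollary}

\begin{proof}
Let $\tau_*$ be the smallest term of the schedules in \eqref{eq:lawD}, and put $t=CB\rho_0^{-1/m}$. At $\rho_0$, this inequality gives $\rho_0^{-D}\le t^{Dm-1}\tau_*$. Hence $\tau_*\ge(CB)^{-Dm}\rho_0^{-1/m}$. At any $\rho$, either $CnT(f,\rho)\ge\tau_*$, or \eqref{eq:lawD} reads $CnT(f,\rho)\ge1/\rho$.
\end{proof}

Up to factors that depend on $m$ and $B$, the profile of such a code is thus constant on $[\rho_0,\rho_0^{1/m}]$, and it is no better than the place cell rate $1/(n\rho)$ at larger distances. The next theorem identifies the best compromise between all distances. For $m\ge2$, let
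\[
\theta=\frac m{m-1},\qquad\qquad\gamma_m=\frac1{m(\theta^m-1)}\in\Big[\frac1{3m},\frac1{(e-1)m}\Big].
\]

\begin{theorem}\label{thm:price}
Let $m\ge2$, $\rho_0\le1/2$ and $n\ge Cm\rho_0^{-2/m}$. With $Q=\rho_0^{-\gamma_m}$, we have
\begin{equation}\label{eq:price}
c\,Q\ \le\ \Pi(\cH_m,\rho_0)\ \le\ C\,Q\,\min\{m,\log^2(2Q)\}.
\end{equation}
In any dimension,
\begin{equation}\label{eq:priceD}
c\,\rho_0^{-1/(5m)}\ \le\ \Pi(\cG_m,\rho_0)\ \le\ C\,\rho_0^{-1/m}.
\end{equation}
In particular, under these assumptions, the price of adaptation stays bounded if and only if $\log(1/\rho_0)/m$ stays bounded.
\end{theorem}

\begin{proof}
By \eqref{eq:minimax}, we may replace the minimax time by $\rho^{-1/m}/n$ in the definition of $\Pi$. Put $a_0=\log(1/\rho_0)$.

\medskip
\noindent\emph{Lower bounds.}
Suppose that $nT(f,\rho)\le B\rho^{-1/m}$ for all $\rho\in[\rho_0,1/2]$. Then $B\ge1/2$, since $nT\geq1$. Put $z=\log(CB)$, with $C\ge4$ as in \eqref{eq:lawD}, so that $z\ge\log2$. Put also $u_*=z+a_0/m$. Let $d=1$ for the class $\cH_m$ and $d=D$ for the class $\cG_m$. Let $u_1\le\dots\le u_{d(m-1)}$ be the logarithms of the terms of the $d$ schedules of Theorem~\ref{thm:law}. We claim that
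\begin{equation}\label{eq:u}
(m-1)u\le mz+\frac1d\sum_{j:\ u_j\le u}u_j\qquad\text{for }0\le u\le u_* .
\end{equation}
Indeed, let $\rho=e^{-m(u-z)}\ge\rho_0$. If $\rho\le1/2$, then $CnT(f,\rho)\le e^u$, and \eqref{eq:u} follows by taking logarithms in Theorem~\ref{thm:law}. If $\rho>1/2$, then $u<z+(\log2)/m\le\theta z$, and \eqref{eq:u} is obvious.

Let $S_j=mz+d^{-1}(u_1+\dots+u_j)$. If $u_j\le u_*$, we let $u$ increase to $u_j$ in \eqref{eq:u} and find $(m-1)u_j\le S_{j-1}$. Hence $S_j\le\big(1+\frac1{d(m-1)}\big)S_{j-1}$. We iterate this inequality from $S_0=mz$ and apply \eqref{eq:u} at $u_*$. This yields
\[
z+\frac{a_0}m=u_*\le\theta z\Big(1+\frac1{d(m-1)}\Big)^{d(m-1)} .
\]
For $d=1$, the right-hand side is $\theta^mz$, so $z\ge\gamma_ma_0$. For any $d$, it is at most $2ez$, so $z\ge a_0/(5m)$. These are the two lower bounds.

\medskip
\noindent\emph{Upper bounds.}
For \eqref{eq:priceD}, take a code that is minimax at $\rho_0$ up to a constant, and use that $T(f,\cdot)$ is nonincreasing.

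For \eqref{eq:price}, put $z=\max\{\gamma_ma_0,\log2\}$ and consider the schedule
\begin{equation}\label{eq:best}
\log\tau_j=\theta^jz,\qquad j=1,\dots,m-1 .
\end{equation}
For $0\le j\le m-1$, we have $mz+\sum_{i\le j}\log\tau_i=m\theta^jz=(m-1)\theta^{j+1}z$. Therefore \eqref{eq:u} holds, with $d=1$ and $u_j=\log\tau_j$, for all $0\le u\le\theta^mz$. Moreover $\theta^mz\ge z+a_0/m$. Taking $u=z+\log(1/\rho)/m$, we obtain
\[
\Theta_\tau(\rho)\le e^z\rho^{-1/m}\le2Q\rho^{-1/m}\qquad\text{for }\rho_0\le\rho\le1/2 .
\]
The right-hand side is at most $2Q^4$, and also at most $2\rho_0^{-1.6/m}$. By the second bound and the assumption on $n$, Propositions~\ref{prop:nested} and~\ref{prop:blocks} apply at all these distances. By the first bound, $\log(2\Theta_\tau(\rho))\le4\log(2Q)$. The better of the two codes $g_\tau$ and $h_\tau$ gives \eqref{eq:price}.
\end{proof}

\bigskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
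\begin{center}\textbf{Summary of the results}\end{center}
These statements concern a track or hexagonal modules in the plane. The upper bounds require the numbers of cells stated above.
\begin{enumerate}
\item Every profile lies above $c\,\Theta_\tau/n$ for some schedule $\tau$. Every schedule is achieved up to a factor of order $\min\{m,\log^2(2\Theta_\tau)\}$.
\item The minimax time with $m$ modules is of order $\rho^{-1/m}/n$.
\item Nested codes are complete up to a factor of order $m$, and this factor is optimal.
\item For fixed $m\ge2$, the price of adaptation is of order $\rho_0^{-\gamma_m}$.
\item With $m\ge2$ modules, adaptation is possible exactly when $m$ is at least of order $\log(1/\rho_0)$.
\end{enumerate}
Items 2 and 5 hold in every dimension for lattices of bounded eccentricity.
\end{minipage}}

\section{Numerical illustration}\label{sec:num}

The first exponents are $\gamma_2=1/6$, $\gamma_3=8/57$ and $\gamma_4=81/700$. Take $m=2$ and $\rho_0=10^{-6}$. A schedule is then a single number $\tau$, and $\Theta_\tau(\rho)=\min\{1/\rho,\max\{\tau,1/(\tau\rho)\}\}$. The table evaluates the rates for $nT$, without their constants. No simulation is involved.

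\begin{center}
\begin{tabular}{l|ccccc}
$\rho$ & $10^{-1}$ & $10^{-2}$ & $10^{-3}$ & $10^{-4}$ & $10^{-6}$\\ \hline
Place cells, $1/\rho$ & $10$ & $10^2$ & $10^3$ & $10^4$ & $10^6$\\
Minimax, $\rho^{-1/2}$ & $3.2$ & $10$ & $32$ & $10^2$ & $10^3$\\
Schedule $\tau=10^3$ & $10$ & $10^2$ & $10^3$ & $10^3$ & $10^3$\\
Schedule $\tau=10^2$ & $10$ & $10^2$ & $10^2$ & $10^2$ & $10^4$
\end{tabular}
\end{center}

The schedule $\tau=10^3$ is minimax at $\rho_0$. It shows the plateau of Corollary~\ref{cor:plateau} and loses a factor $32$ at $\rho=10^{-3}$. The schedule $\tau=10^2$ is the one given by \eqref{eq:best}. It never loses more than $\rho_0^{-1/6}=10$, and it loses exactly this at $\rho=10^{-2}$ and at $\rho_0$.

\section{Conclusion, discussion and perspectives}\label{sec:disc}

\paragraph{Nested versus modular codes.}
Incommensurate scales bring a real but limited advantage in the testing problem. They let a fixed fraction of the modules take part in every test, whereas a nested code relies on about one module for its worst pairs. This gains a factor of order $m$ in time. Theorem~\ref{thm:complete} says that no choice of scales and orientations gains more, even when many distances are considered together.

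\paragraph{Place cells and grid cells.}
The factor $t$ in \eqref{eq:intro} is the resolution of a single module as large as the arena, which plays the role of a place code. In the codes that achieve the law, this module alone handles the observation times shorter than $\tau_1$. The other modules then help by jumps, and an early jump is necessarily a small one. When modules are few, this gives a precise form to the division of labor suggested in \cite{OR}. The obstruction disappears when $m$ is of order $\log(1/\rho_0)$. One code with random scales then has a time of order $1/n$ at all distances above $\rho_0$.

\paragraph{On the progression of scales.}
Among nested codes, a constant ratio is optimal at one distance, up to constants. The compromise \eqref{eq:best} has ratios that increase towards the fine scales, and it is their logarithms that are in geometric progression.

\paragraph{Limitations and open problems.}
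The results concern orders of magnitude, and we have not optimized the constants. They do not favor one lattice shape over another, and they do not predict the observed ratio of about $1.4$ \cite{Stensola}. We assume independent Poisson cells, two firing rates and exact periodicity. When $m$ grows, a factor of order $\min\{m,\log^2(2\Theta_\tau)\}$ remains between Theorem~\ref{thm:law} and our constructions. For modules that are not hexagonal, we obtain $D$ schedules instead of one, and we do not claim that nested codes are complete. Finding the best profiles in that case is open.

\section{Auxiliary results}\label{sec:aux}

We start with the facts on Euclidean lattices used in Theorem~\ref{thm:law}. A sublattice $M$ of $L$ is \emph{primitive} if it is the intersection of $L$ with a linear subspace. The quotient $L/M$ is then identified with the projection of $L$ on the orthogonal complement of $M$, and the covolumes satisfy $\det L=\det M\,\det(L/M)$. The covering radius $\cov(M)$ is the largest distance from a point of the span of $M$ to $M$. A lattice is \emph{stable} if it has covolume $1$ and all its nonzero sublattices, of any rank, have covolume at least $1$. We quote two results.

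\begin{theorem}[Canonical filtration \cite{Stuhler,Grayson}; see also {\cite[Section~2]{RS}}]\label{thm:canon}
Every Euclidean lattice $L$ has a unique chain of primitive sublattices $\{0\}=L_0\subsetneq L_1\subsetneq\dots\subsetneq L_p=L$ such that each $L_i/L_{i-1}$ is a stable lattice dilated by a factor $b_i$, with $b_1<\dots<b_p$.
\end{theorem}

\begin{theorem}[{\cite[Section~6]{RS}} and \cite{KL}]\label{thm:stable}
There is an absolute constant $K$ such that every stable lattice of rank $k$ has covering radius at most $K\sqrt k$.
\end{theorem}

Regev and Stephens-Davidowitz prove this bound with $K$ proportional to the largest isotropic constant of a symmetric convex body of dimension at most $k$. Klartag and Lehec prove that isotropic constants are bounded independently of the dimension. If one accepts constants that depend on $m$, Theorem~\ref{thm:stable} can be replaced by the compactness of the set of stable lattices of a given rank.

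\begin{lemma}\label{lem:filt}
Let $L$ be a Euclidean lattice of rank $N$. There are numbers $\beta_1\ge\dots\ge\beta_N>0$ with the following property. Call $r$ a \emph{break point} if $r\in\{0,N\}$ or $\beta_r>\beta_{r+1}$. For each break point $r$, there is a primitive sublattice $M_r$ of rank $N-r$, invariant under all the linear isometries of $L$, such that
\[
\det(L/M_r)=\beta_1\cdots\beta_r\qquad\text{and}\qquad\cov(M_r)^2\le K^2\sum_{j>r}\beta_j^2 .
\]
\end{lemma}

\begin{proof}
List the $b_i$ of Theorem~\ref{thm:canon} in decreasing order, repeating each as many times as the rank of $L_i/L_{i-1}$. Let $M_r$ be the member of the chain of rank $N-r$. It is invariant because the chain is unique. The first formula is the multiplicativity of covolumes.

If $M'$ is primitive in $M$, then $\cov(M)^2\le\cov(M')^2+\cov(M/M')^2$. To see this, first reduce the component of a point orthogonal to $M'$ by a vector of $M$, and then reduce the remaining component by a vector of $M'$. Applying this along the chain, together with Theorem~\ref{thm:stable}, gives the second formula.
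\end{proof}

The last lemma is a random coding argument of Gilbert--Varshamov type, in the spirit of \cite{SF,VU}.

\begin{lemma}\label{lem:random}
Let $k\ge1$ be an integer, $b\ge2$ and $P>0$. There are $\omega_1,\dots,\omega_k>0$ such that
\[
\frac1k\sum_{i=1}^k\|\omega_ix\|_\Gamma\ \ge\ c\,\min\Big\{\frac1b,\ P|x|\Big\}\qquad\text{for all }x\in\bR^D\text{ with }|x|\le\frac{b^{k-1}}P .
\]
\end{lemma}

\begin{proof}
We first find $a_1,\dots,a_k\in[1/4,1/2]$ such that
\begin{equation}\label{eq:rand}
\varphi(\xi):=\frac1k\sum_i\|a_i\xi\|_\bZ\ge\frac1{1000}\min\Big\{\frac1b,\ \xi\Big\}\qquad\text{for }0\le\xi\le b^{k-1}.
\end{equation}
For $\xi\le1$, any choice gives $\varphi(\xi)\ge\xi/4$. This settles the case $k=1$.

Let $k\ge2$ and $\delta=1/(500b)$, and draw the $a_i$ independently and uniformly in $[1/4,1/2]$. For $\xi\ge1$, the variable $a_i\xi$ modulo $1$ has a density bounded by $4$. So $\mathbb E\exp(-\|a_i\xi\|_\bZ/\delta)\le8\delta$, and Markov's inequality gives $\mathbb P(\varphi(\xi)\le\delta)\le(8e\delta)^k$. At most $b^{k-1}/\delta$ of the points $1,1+\delta,1+2\delta,\dots$ lie in $[1,b^{k-1}]$. The probability that $\varphi\le\delta$ at one of them is at most
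\[
(b\delta)^{k-1}(8e)^k\le\big((8e)^2/500\big)^{k-1}<1 .
\]
Fix $a_1,\dots,a_k$ outside this event. Since $\varphi$ is $\frac12$-Lipschitz, we get $\varphi\ge\delta/2$ on $[1,b^{k-1}]$. This proves \eqref{eq:rand}.

Now use the coordinates of Lemma~\ref{lem:module}, and put $\xi(x)=\max_l|x^{(l)}|$. The points of $\Gamma$ are $1$-separated, so its covolume is at least $c$. By Cramer's rule, there is a constant $C_2$ such that $|x|/(AD)\le\xi(x)\le C_2|x|$. The coordinates are integers on $\Gamma$, and hence $\|\omega x\|_\Gamma\ge\|\omega\,\xi(x)\|_\bZ/C_2$ for all $\omega>0$. It remains to take $\omega_i=a_iP/C_2$ and to apply \eqref{eq:rand} at the point $P\xi(x)/C_2\le b^{k-1}$.
\end{proof}

\end{document}
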